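# Opportunity Regret and the Efficient Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a performance guarantee for a single learner that forces Pareto efficiency when all players satisfy it, whichever algorithms they use. An *opportunity* is a short cycle of actions that, if adopted now, would steadily beat the learner's average payoff by a small margin. The permitted length grows slowly and the margin shrinks slowly. *Opportunity regret* counts the dates at which she has an opportunity and is not already beating her average steadily. Suppose that player $i$ observes only her own actions and exact payoffs, and that her expected regret over $T$ periods is at most $T^{\gamma^i+o(1)}$, uniformly over all environments. If $\sum_i\gamma^i<1$, then in every finite interdependent $n$-player game the time-average payoffs converge almost surely to the weak Pareto boundary. The threshold is sharp. If $\sum_i\gamma^i\ge1$, then in every game without payoff ties, every feasible payoff is the almost sure limit for some learners with these guarantees. A variant of the average testing procedure of Arieli and Babichenko attains the exponent $0$.

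## 1 Introduction

A feasible payoff vector is *weakly Pareto efficient* when no feasible vector gives more to every player. Several adaptive procedures approach such vectors although they are *completely uncoupled*, meaning that each player sees only her own actions and payoffs. These results concern protocols: a rule is written down, and the players are assumed to follow it.

For correlated equilibrium much more is known. Vanishing internal regret is a guarantee that a player can secure alone. Whenever all players have it, the empirical distribution of play approaches the set of correlated equilibria (Foster and Vohra [7], Hart and Mas-Colell [8]). The players need not agree on an algorithm. This leads to our question: *Is there a guarantee of individual performance that leads to Pareto efficiency, however each player achieves it?*

Our starting point is the average testing procedure of Arieli and Babichenko [1]. A player repeats a block of actions while it beats her average payoff by $\varepsilon$, and otherwise redraws it. They prove approximate efficiency in generic two-player games, and show that the procedure can fail with three players. They also observe that the two players may use different margins and different search distributions. This suggests that something less specific than the rule is responsible for efficiency.

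We turn the aim of the rule into a criterion. A learner is *settled* if her recent payoffs repeat a short cycle that beats her average. She has an *opportunity* if some short cycle of actions, adopted now, would do so for as long as she kept to it. Opportunities are not announced, and one that is not taken may vanish at once. Her *opportunity regret* counts the dates at which she has an opportunity and is not settled. Her *exponent* is the polynomial growth rate of this regret in the worst environment. None of these notions mentions other players.

Our main theorem states that if the exponents sum to less than one, then the average payoff approaches the efficient boundary. It holds for any number of players in every interdependent game, a class that contains all games without payoff ties. The learners need not share a rule, parameters, or a division of time into blocks. With fixed cycle lengths and margins the efficiency is approximate; if these are slowly refined it is exact. Conversely, bounds whose exponents sum to one or more do not restrict the limit at all in games without ties. Thus, for two equally good learners, the dividing line is regret $\sqrt T$.

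The implication differs in kind from the one for correlated equilibrium. Two players who always defect in the prisoner's dilemma never give each other an opportunity, so their realized regret is zero. Efficiency has to be deduced from what each learner promises to do in environments that she does not actually face.

Marden, Young and Pao [10] construct a completely uncoupled rule whose stochastically stable states maximize welfare in interdependent games. Ramakrishnan and Ramaiyan [13] treat more general functions of the average payoffs. Both prescribe the players' rule. Shah and Marden [15] emphasize this dependence and study what a single deviant can do to welfare-maximizing rules. The notion of interdependence, and the idea that dissatisfaction spreads through changes in payoffs, come from Young [16] and from [10].

Among results that apply to whole classes of algorithms, Roughgarden [14] bounds the welfare loss of no-regret learners in smooth games. Arora, Dinitz, Marinov and Mohri [2] show that vanishing policy regret leads to a set that contains all coarse correlated equilibria. Arunachaleswaran, Collina, Kannan, Roth and Ziani [3] show that in certain pricing games any no-regret learner facing an optimizer produces high prices. Nisan and Zerah [12] identify a class of learners that cannot collude. We know of no earlier one-player guarantee that implies efficiency in general games.

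Our criterion is related to satisficing regret in stochastic bandits (Michel, Hajiabolhassan and Ortner [11]), where the aspiration level is fixed. The proof uses the device, familiar from bandit lower bounds (Lai and Robbins [9]), of altering an environment where the learner is unlikely to look. In spirit it resembles Aumann and Sorin [5], where the mere possibility of a simple partner selects efficiency in common-interest games.

Section 2 contains the definitions and results. Section 3 explains the proof of the main theorem, and Section 4 discusses consequences and limitations. The remaining proofs are in Section 5.

## 2 Formal Treatment

We begin with one decision maker who has a finite set of at least two actions. A *learner* maps each finite sequence of her past actions and payoffs to a distribution over her actions. By Kuhn's theorem, rules with private random memory are included.

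An *environment* is a function $e$ from nonempty finite action sequences to $[0,1]$. The payoff in period $t$ is $r_t=e(a_1,\dots,a_t)$. This is the adaptive adversary of the bandit literature [4]. *Date* $t$ is the end of period $t$, and $x_t=\frac1t\sum_{\tau\le t}r_\tau$. We often use the bound $|x_\tau-x_t|\le(\tau-t)/\tau$ for $\tau\ge t$.

A *standard* consists of a nondecreasing sequence of positive integers $k_t=o(\log t)$ and a nonincreasing sequence $\varepsilon_t\in(0,1]$ with $1/\varepsilon_t=O(\log t)$. Constant sequences are allowed. The standard is *fine* if $k_t\to\infty$ and $\varepsilon_t\to0$.

**Definition 1.** The learner is *settled* at date $t>2k_t$ if, for some $p\le k_t$, the string $(r_{t-2k_t},\dots,r_t)$ has period $p$ and the mean of its last $p$ entries exceeds $x_t+\varepsilon_t$. At all other dates she is *unsettled*.

**Definition 2.** An *opportunity* is open at date $t$ if there is a word of $p\le k_t$ actions whose indefinite repetition from period $t+1$ on would yield payoffs with period $p$ and mean at least $x_t+2\varepsilon_t$. The *opportunity regret* $R_T$ is the number of dates $t\le T$ at which an opportunity is open and the learner is unsettled. Set
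$$M(T)=1+\sup_e\mathbb E_e[R_T],\qquad \gamma=\limsup_{T\to\infty}\frac{\log M(T)}{\log T}.$$
We call $\gamma\in[0,1]$ the learner's *exponent* relative to the standard.

Now let $G$ be a game with $n\ge2$ players, finite action sets $A^i$ with $|A^i|\ge2$, and payoff functions $u^i:A=\prod_jA^j\to[0,1]$. Each player has her own learner and her own standard, and the players randomize independently. We write $x_t=(x_t^1,\dots,x_t^n)$. Vector inequalities, and the addition of a number to a vector, are coordinatewise.

Let $F$ be the convex hull of $u(A)$, and measure inefficiency by
$$g(x)=\max_{y\in F}\min_i\,(y^i-x^i).$$
The weak Pareto boundary is $PO=\{x\in F:g(x)=0\}$. Let $v^i=\max_{a^i}\min_{a^{-i}}u^i(a)$, and let $PIR=\{x\in PO:x\ge v\}$.

The game is *interdependent* if, for every nonempty proper set of players $C$ and every $b\in A^{-C}$, there is a player $j\notin C$ for whom $u^j(\cdot,b)$ is not constant on $A^C$. It has *no ties* if every $u^i$ is injective. Games without ties are interdependent, and they form an open set of full measure.

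The main result is the following.

**Theorem 3.** *Let $G$ be interdependent, and let the players use any learners whose exponents satisfy $\sum_i\gamma^i<1$. Then almost surely*
$$\limsup_{t\to\infty}g(x_t)\le\delta^*:=\lim_{t\to\infty}\Big(2\max_i\varepsilon^i_t+\frac{2n}{\min_ik^i_t}\Big).$$
*In particular, if the standards are fine, then the distance from $x_t$ to $PO$ tends to zero almost surely.*

The condition on the exponents cannot be relaxed.

**Theorem 4.** *Let $G$ have no ties. Fix any standards and any $\gamma^1,\dots,\gamma^n\in[0,1]$ with $\sum_i\gamma^i\ge1$. For every $y\in F$ there are learners with exponents at most $\gamma^1,\dots,\gamma^n$ under which $x_t\to y$ almost surely.*

Every exponent bound can be met by adding occasional tests to an arbitrary *default rule*. Fix a standard and $\gamma\in[0,1]$. At each date $t\ge4$ a private alarm rings, independently, with probability $\pi_t=t^{-\gamma}(\log t)^{-3}$. The *$\gamma$-tester* takes the following steps at date $t$.

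1. If a test begun at date $s$ is running, she drops it if $t$ is a power of $2$, or if $t>s+2k_t$ and she is unsettled.
2. If she is unsettled and the alarm rings, she drops any running test and begins a new one. She draws a length uniformly from $\{1,\dots,k_t\}$, and then a word of that length uniformly.
3. If a test is running, she plays the next letter of its word, cyclically. Otherwise she follows the default rule.

This is average testing with an added requirement: a word is kept only if its payoffs repeat.

The *cautious* default rule chooses an action whose lowest payoff so far is highest, where an untried action counts as $1$.

**Proposition 5.** *For every standard and every default rule, the $\gamma$-tester has exponent at most $\gamma$. If player $i$ uses the cautious $0$-tester, then $\liminf_t x^i_t\ge v^i$ almost surely, in every game and against any opponents.*

Together with Theorem 3 this gives the following.

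**Corollary 6.** *Let $G$ be interdependent and the standards fine. If all players use cautious $0$-testers, then $x_t$ approaches $PIR$ almost surely. If all but one use $0$-testers, and the last uses any learner with exponent below one, then $x_t$ approaches $PO$ almost surely.*

## 3 Informal Sketch of the Proof

A learner with regret bound $M^i$ cannot ignore a possible opportunity much more than $M^i$ times. One therefore expects her to try a given cycle with probability about $1/M^i$. All players would then try a mutually profitable cycle together once in $\prod_iM^i$ periods, which is negligible next to $T$ when the exponents sum to less than one.

This calculation has two gaps, because the learners are arbitrary and may even be designed to avoid cooperating. First, the guarantee charges nothing for settled dates, so the players might take turns being settled. Second, it does not prescribe how long a cycle is kept, so they might abandon every joint attempt.

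### 3.1 Enlisting the Players

A *history* is a finite sequence of action profiles. In an interdependent game, any proper group can unsettle an outsider in one period.

**Lemma 8.** *Let $G$ be interdependent. For every history $h$, every nonempty proper set of players $C$, and every $b\in A^{-C}$, there are $a^C\in A^C$ and $j\notin C$ such that $j$ is unsettled after $(h,(a^C,b))$.*

*Proof.* Given a player's payoffs before period $t$, at most one value of $r_t$ makes her settled at $t$. Indeed, if $r$ and $r'$ do so with periods $p,q\le k_t$, then
$$r=r_{t-p}=r_{t-p-q}=r_{t-q}=r'.$$
(This is an easy case of the periodicity lemma of Fine and Wilf [6].) By interdependence, $C$ can give some $j\notin C$ two different payoffs against $b$. One of them unsettles her. $\square$

Starting from one unsettled player, we can thus enlist everybody in $n-1$ periods, each at a date when she is unsettled. These periods can serve as the beginning of the profitable cycle itself.

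**Lemma 9.** *For $k\ge n$, $y\in F$, and any profiles $c_1,\dots,c_{n-1}$, there are profiles $c_n,\dots,c_k$ with $\frac1k\sum_{s=1}^ku(c_s)\ge y-2n/k$.*

*Proof.* By Carathéodory's theorem, $y$ is a convex combination $\sum_{l=0}^n\mu_lu(a_l)$. Play $a_l$ for $\lfloor\mu_l(k-n+1)\rfloor$ periods and fill the remaining places arbitrarily. The total payoff is at least $(k-n+1)y-(n+1)\ge ky-2n$. $\square$

Each player is therefore asked for just one thing: to follow the cycle from the date of her enlistment. Her part in enlisting the others comes at no extra cost in probability. This is why each $M^i$ appears only once in the bound.

### 3.2 The Convergence

To close the second gap, follow the cycle until some player's probability of having kept to it first falls well below $1/M^j$. If this never happens, the players lock into the cycle with the probability estimated above.

Otherwise, let $j$ be that player. Whenever the others would stay until this point, we may replace their later behavior by a true opportunity for $j$. She will almost certainly leave before she can see the difference. Her guarantee applies in the altered environment too, so this cannot happen much more than $M^j$ times.

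To state the conclusion, assume $\delta^*<1$, since otherwise Theorem 3 is trivial. Fix $\delta\in(\delta^*,1]$ and put $\rho=(\delta-\delta^*)/2$. Call a date $t$ *bad* if $g(x_t)\ge\delta$ and some player is unsettled at $t$.

**Proposition 10.** *Let $G$ be interdependent and the learners arbitrary. Let $m$ be sufficiently large, $m\le T\le(1+\rho)m$, $\kappa=\max_ik^i_T$, and $\lambda\ge n$. With probability at least $1-(2n+2)/\lambda$, the number of bad dates in $[m,T]$ is at most*
$$(2\kappa+1)\,2^n\lambda^{2n+1}\prod_iM^i(T).$$

So, when the exponents sum to less than one, everybody is settled at nearly all dates at which the average is inefficient. All the averages then rise together.

To make this last step precise, fix $\eta\in(0,1]$. Call a date $t\ge3$ *rising* for player $i$ if, for some $p\le\log t$, the mean of her last $p$ payoffs is at least $x^i_t+\eta/\log t$. By the definition of a standard, we can choose $\eta$ so that all sufficiently late settled dates are rising.

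**Lemma 11.** *Let $n\ge1$, and let $\varphi:[0,1]^n\to[-1,1]$ satisfy $\varphi(x)\le\varphi(x')-d$ whenever $d\in\mathbb R$ and $x\ge x'+d$. Given a sequence of payoff vectors and $\delta>0$, let $B$ be the set of dates that satisfy $\varphi(x_t)\ge\delta$ and fail to be rising for some player. If $\sum_{t\in B}1/t<\infty$, then $\limsup_t\varphi(x_t)\le\delta$.*

## 4 Remarks

1. **Ordinary regret.** Theorem 3 has a consequence for one-player learning. Recall that a learner is *Hannan consistent* if, against every opponent, the limit superior of her average regret for each fixed action is almost surely nonpositive.

   **Corollary 12.** *Every Hannan consistent learner has exponent $1$ relative to every fine standard.*

   *Proof.* Call one action of each of two players "defect". Pay each player $1/3$ if she defects, plus $2/3$ if the other does not. This game is interdependent. Match the learner with a cautious $0$-tester whose standard is fine. Hannan consistency makes the learner defect with limiting frequency one. The tester secures $1/3$, so she does the same. Hence $x_t\to(1/3,1/3)\notin PO$, which by Corollary 6 excludes an exponent below one. $\square$

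2. **Unobserved states.** Suppose that payoffs depend on a state in a finite set $Z$, which moves deterministically according to the current state and action profile. Assume that every state can be reached from every other, and that the game at each state is interdependent. Let $F$ be the convex hull of the mean payoffs of simple cycles. With fine standards and $\sum_i\gamma^i<1$, we still have $\limsup_t g(x_t)\le0$ almost surely.

   Given the initial state, the history determines the current state, so only Lemma 9 needs a change. Write $y$ as a mixture of $n+1$ simple cycles. After the prescribed $n-1$ profiles, travel to each cycle in turn. Go around it as often as fits in its share of $k-n-(n+2)|Z|$ periods, and finally return to the starting state. This closed walk has length at most $k$ and mean payoff at least $y-O(1/k)$. Section 5.1 uses nothing more about the cycle.

   The argument also applies when $n=1$, where interdependence is vacuous. Thus a learner with exponent below one, relative to a fine standard, earns the best possible long-run average in every such environment. The guarantee has value for a learner who is alone.

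3. **The role of ignorance.** The altered environment in the proof need not be generated by any strategies of the opponents in $G$. We use the fact that each learner performs well in all environments, as one would want of a player who does not know the game.

4. **Limitations.** Payoffs must be observed exactly. We make no claim for games that are not interdependent, such as the three-player example in [1], although its generic perturbations are covered. We do not claim that the learners form an equilibrium. Nor do we claim that the original block procedure of [1] has a small exponent, so the theorem proved there is not a special case of ours.

## 5 The Formal Proof

### 5.1 Proof of Proposition 10

Put $k=\min_ik_m^i$ and $\varepsilon=\max_i\varepsilon^i_m$. Take $m$ so large that $2\varepsilon+2n/k\le\delta-\rho$. In particular $k>2n$. Set
$$K^j=\lceil\lambda M^j(T)\rceil,\qquad\theta^j=\frac1{\lambda K^j},\qquad\Theta=\prod_j\theta^j.$$

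For every history $h$ and player $j$, draw an action $\omega^j(h)$ from the distribution that $j$'s learner prescribes after $h$. All draws are independent. Letting each $j$ play $\omega^j(h)$ whenever $h$ is reached gives the correct law of play.

**Plans.** Let $h$ be a history that ends at a bad date $t\in[m,T]$. We construct a *plan*, consisting of an ordering $i_0,\dots,i_{n-1}$ of the players and profiles $c_1,c_2,\dots$. Write $h_s=(h,c_1,\dots,c_s)$. All choices below are made by fixed deterministic rules.

Let $i_0$ be a player who is unsettled after $h$. For $s=1,\dots,n-1$, apply Lemma 8 to
$$h_{s-1},\qquad C=\{i_0,\dots,i_{s-1}\},\qquad b=(\omega^j(h_{s-1}))_{j\notin C}.$$
This gives a profile $c_s=(a^C,b)$ and a player $i_s\notin C$ who is unsettled after $h_s$. Write $\nu(i_s)=s$ for $0\le s<n$.

Choose $y\in F$ with $y\ge x_t+\delta$. Complete $c_1,\dots,c_k$ by Lemma 9 and extend the sequence with period $k$. Let $w$ be the mean payoff of this cycle. On every continuation of $h$, the averages move by at most $\rho$ up to date $T$. Hence
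$$w\ge x_t+\delta-2n/k\ge x_\tau+2\varepsilon\qquad(t\le\tau\le T).\tag{1}$$

Say that $j$ *complies for $\ell$ periods* if $\omega^j(h_s)=c^j_{s+1}$ for all $0\le s<\ell$. This is a statement about draws, whether or not the histories $h_s$ are reached.

The construction inspects only the draws $\omega^j(h_s)$ with $s<\nu(j)$, and these agree with the plan. Conditional on the plan, the players' compliance events are therefore independent, and $j$ complies for $\ell$ periods with probability
$$q^j(\ell)=\prod_{\nu(j)\le s<\ell}\mathbb P\big(\omega^j(h_s)=c^j_{s+1}\big).$$
This number depends only on $h$ and the plan. It equals $1$ for $\ell\le\nu(j)$.

**Episodes.** The first episode begins at the first bad date in $[m,T]$, if there is one, with the plan constructed there. An episode begun at $t$ ends at the first date $t+s$ at which the profile played differs from $c_s$. The next episode begins at the first bad date in $[t+s,T]$, if there is one. We record three facts.

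(a) *The beginnings and ends of episodes can be read from the history.* Once play has reached $h_s$, the profile $c_{s+1}$ is determined by the history and the actions played next.

(b) *Whether an episode begins at $h$, and the plans and compliance events of all earlier episodes, depend only on draws at histories that do not have $h$ as a prefix.* Indeed, $h$ has already departed from each earlier plan. The compliance probabilities above thus remain valid when we also condition on this information.

(c) *There are at most $2\kappa+1$ bad dates per episode.* Every bad date in $[m,T]$ lies in an interval $[t,t')$, where $t$ and $t'\le\infty$ are the beginning and end of an episode. Suppose that $t+2\kappa<\tau<t'$ and $\tau\le T$. Then the last $2k^i_\tau+1$ payoffs of each player $i$ have period $k\le k^i_\tau$. By (1), everybody is settled at $\tau$.

Call an episode *promising* if $q^j(T-t)\ge\theta^j$ for every $j$. Otherwise let $\ell$ be the least integer such that $q^j(\ell)<\theta^j$ for some $j$, and call the first such player *reluctant*. For this player,
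$$\nu(j)<\ell\le T-t,\qquad q^i(\ell-1)\ge\theta^i\ \text{ for all }i.\tag{2}$$
The episode is an *invitation to $j$* if $j$ is reluctant and every other player complies for $\ell-1$ periods. She *accepts* it if she complies for $\ell$ periods.

**Lemma 13.** *The probability that $j$ receives at least $K^j$ invitations is at most $2/\lambda$.*

*Proof.* Write $K=K^j$. By (b) and independence, each invitation is accepted with conditional probability $q^j(\ell)<\theta^j$. So she accepts one of her first $K$ invitations with probability at most $K\theta^j=1/\lambda$.

Let $E$ be the event that she receives at least $K$ invitations and accepts none of the first $K$. It remains to show that $\mathbb P(E)\le1/\lambda$.

Fix all draws $\omega^{-j}$ of the other players. Every action sequence of $j$ now determines a history, and hence her payoffs. This defines an environment $e$. The conditional law of her actions is the law generated by her learner against $e$.

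In an invitation, the others comply for $\ell-1\ge\nu(j)$ periods, and $j$ complies for $\nu(j)$ periods by construction. So play reaches $h_{\nu(j)}$. All of her draws that enter the plan are then actions she has actually played. Together with (a), this shows that the invitation and its plan can be recognized from her actions through period $t+\nu(j)$. She accepts exactly when she plays $c_1^j,\dots,c^j_\ell$ in periods $t+1,\dots,t+\ell$. This is decided by date $T$, and no later than the end of the episode.

We may therefore define a second environment $e'$. It agrees with $e$ until she first accepts one of her first $K$ invitations. If that invitation has data $t,\ell,(c_s)$, then $e'$ pays $u^j(c_s)$ in period $t+s$ for every $s\ge\ell$, whatever her later actions.

Given $\omega^{-j}$, the event $E$ is a set of action sequences of length $T$. Along each of them, $e$ and $e'$ give the same payoffs. Hence $E$ has the same probability against $e'$ as against $e$.

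Take a sequence in $E$ and one of its first $K$ invitations. At date $\tau=t+\nu(j)<T$ she is unsettled, by the construction of the plan. Suppose that from this date on she followed her part of the plan forever, against $e'$. Through period $t+\ell-1$ she would receive the planned payoffs, because the others comply and the earlier invitations have been declined. In period $t+\ell$ she would accept, so she would receive the planned payoffs from then on as well.

These payoffs have period $k\le k^j_\tau$. By (1), their mean is at least $x^j_\tau+2\varepsilon^j_\tau$. Thus in $e'$ an opportunity is open at $\tau$.

Different invitations give different dates $\tau$. So $R_T\ge K$ on $E$ in the environment $e'$, and Markov's inequality gives
$$\mathbb P(E\mid\omega^{-j})\le M^j(T)/K\le1/\lambda.\qquad\square$$

We now count the episodes. In a promising episode, all players comply through period $T$ with conditional probability at least $\Theta$. If they do, no further episode begins. Hence the expected number of promising episodes is at most $1/\Theta$.

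Next consider the episodes in which $j$ is reluctant and has previously received fewer than $K^j$ invitations. By (2) and (b), each is an invitation with conditional probability at least $\Theta/\theta^j$. At most $K^j$ of them are invitations. Their expected number is therefore at most $K^j\theta^j/\Theta=1/(\lambda\Theta)$.

Let $X$ be the total number of episodes of these kinds, over all $j$. Then
$$\mathbb EX\le\frac{1+n/\lambda}{\Theta}\le\frac2\Theta,\qquad\text{so}\qquad\mathbb P(X>\lambda/\Theta)\le\frac2\lambda.$$
By Lemma 13, except with probability $2n/\lambda$, every $j$ receives fewer than $K^j$ invitations. In that case $X$ counts all episodes. Finally, $K^j\le2\lambda M^j(T)$ gives
$$\lambda/\Theta\le2^n\lambda^{2n+1}\prod_jM^j(T).$$
Fact (c) completes the proof. $\square$

### 5.2 The Proof of Convergence

*Proof of Lemma 11.* Consider one player and a large date $t$. If $t$ is rising, let $p$ be as in the definition and let $\bar r$ be the mean of her last $p$ payoffs. Then $(t-p)(x_t-x_{t-p})=p(\bar r-x_t)$, so
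$$x_t-x_{t-p}\ge\frac{\eta p}{t\log t}\ge\frac\eta2\sum_{t-p<\tau\le t}\frac1{\tau\log\tau}.$$
At any date,
$$x_t-x_{t-1}\ge-\frac1t\ge\frac{\eta}{2t\log t}-\frac2t.$$

Let $s$ be large and $T\ge s$. Move backward from $T$, by $p$ steps at a rising date and by one step otherwise, until reaching a date $s'\le s$. Then $s'\ge s-\log s$, so $|x_s-x_{s'}|\le(\log s)/s$. Adding the inequalities gives
$$x_T-x_s\ge\frac\eta2\sum_{s<\tau\le T}\frac1{\tau\log\tau}-\sum_{\substack{s<\tau\le T\\ \tau\text{ not rising}}}\frac2\tau-\frac{\log s}s.\tag{3}$$

Now fix a large $t_0$. For $T\ge t_0$, let $s$ be the last date in $[t_0,T]$ with $\varphi(x_s)<\delta$, or $s=t_0$ if there is none. Every date in $(s,T]$ that is not rising for some player belongs to $B$. Applying (3) to all players,
$$\varphi(x_T)\le\varphi(x_s)-\frac\eta2\sum_{s<\tau\le T}\frac1{\tau\log\tau}+\sum_{\tau\in B,\ \tau>t_0}\frac2\tau+\frac{\log t_0}{t_0}.$$
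Since $\varphi$ is bounded and $\sum1/(\tau\log\tau)$ diverges, for large $T$ we must have $\varphi(x_s)<\delta$. So $\limsup_T\varphi(x_T)$ is at most $\delta$ plus the last two terms. These vanish as $t_0\to\infty$. $\square$

*Proof of Theorem 3.* Fix $\delta\in(\delta^*,1]$, and choose $\beta>0$ with $\sum_i\gamma^i+(2n+3)\beta<1$. Partition the large dates into consecutive intervals $[m,T]$ with $T=\lfloor(1+\rho)m\rfloor$. Apply Proposition 10 to each, with $\lambda=T^\beta$.

The endpoints grow geometrically, so the exceptional probabilities are summable. By the Borel–Cantelli lemma, almost surely all but finitely many of these intervals contain at most $T^{1-\beta}$ bad dates. Hence the sum of $1/t$ over bad dates is finite.

Late settled dates are rising, so Lemma 11 with $\varphi=g$ gives $\limsup_t g(x_t)\le\delta$. Now let $\delta$ decrease to $\delta^*$ along a sequence.

With fine standards, $\delta^*=0$. The function $g$ is continuous and nonnegative on the compact set $F$, so every limit point of $(x_t)$ lies in $PO$. $\square$

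### 5.3 Proofs of Proposition 5 and Theorem 4

*Proof of Proposition 5.* Fix an environment and $T\ge4$, and write $k=k_T$. Split each interval $[2^m,2^{m+1})\cap[4,T]$ into at most $\lceil1/\varepsilon_T\rceil$ intervals of dates, each of diameter less than $\varepsilon_T2^m$. There are $O(\log^2T)$ such intervals in all. Within each, the average moves by less than $\varepsilon_T$.

Fix one such interval $J$. Call a date *counted* if it contributes to $R_T$. Call a counted date $t\in J$ a *catch* if the alarm rings at $t$, the learner draws the word of an open opportunity, and no alarm rings at $t+1,\dots,t+2k$. Since $\pi_t\le1/2$, a counted date is a catch with conditional probability at least
$$q=\pi_T\,k^{-1}|A^i|^{-k}4^{-k}=T^{-\gamma-o(1)}.$$

After a catch at $t$, the test runs through the rest of $J$. To see this, consider $\tau\in J$ with $\tau>t$, and suppose that the test is still running. The date $\tau$ is not a power of $2$. If $\tau\le t+2k_\tau$, neither step 1 nor step 2 drops the test. If $\tau>t+2k_\tau$, her last $2k_\tau+1$ payoffs all come from the opportunity, whose mean is at least $x_t+2\varepsilon_t>x_\tau+\varepsilon_\tau$. She is then settled, and again the test continues. In particular, at most $2k$ counted dates of $J$ follow a catch.

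Examine the first counted date in $J$ and every $(2k+1)$-th one after it. Whether an examined date is a catch is known before the next examined date. The expected number examined, up to the first catch, is thus at most $1/q$. So $J$ contains at most $(2k+1)/q$ counted dates in expectation. Summing over $J$ gives $M(T)\le T^{\gamma+o(1)}$.

We turn to the second assertion. The lowest payoff recorded for a maxmin action is never below $v^i$. Once an action has paid less than $v^i$, the cautious rule never selects it again. Hence only finitely many default periods pay less than $v^i$.

Fix $\delta>0$, and consider a late date $t$ that is not rising and has $x^i_t\le v^i-\delta$. The player is unsettled at $t$. Period $t$ must belong to a test, since a default payoff of at least $v^i$ would make $t$ rising. If that test began at $s$, then $t\le2s$, and either $t\le s+2k_t$ or the test is dropped at $t$.

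So an alarm at $s$ accounts for $O(\log s)$ such dates, all later than $s$. Since $\sum_s\pi_s(\log s)/s<\infty$, the sum of their reciprocals is almost surely finite. Apply Lemma 11 to this one player with $\varphi(x)=v^i-x$, and let $\delta\to0$. $\square$

*Proof of Theorem 4.* Choose a sequence of profiles $(b_t)$ whose average payoff converges to $y$. Choose two profiles $a,a'$ that differ in every coordinate.

For $m\ge2$, divide the dates in $[2^m,2^{m+1})$ into consecutive *segments* of $m^2$ dates, followed by a shorter remainder. The segment $[s,s+m^2)$ governs periods $s+1,\dots,s+m^2$, and its *closing date* is $s+m^2$. In the last $m+1$ of these periods, replace the profiles $b_t$ by $a,\dots,a,a'$.

Player $i$ uses the $\gamma^i$-tester whose default rule plays her coordinate of the modified sequence. By Proposition 5, her exponent is at most $\gamma^i$.

Call $m$ *good* if no segment, and no union of two consecutive segments, in $[2^m,2^{m+1})$ contains alarms of all $n$ players. Since $\sum_i\gamma^i\ge1$, the probability that $m$ is not good is at most
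$$2^m\prod_i\frac{2m^2\,2^{-\gamma^im}}{(m\log2)^3}=O(m^{-n}).$$
This is summable, so almost surely all large $m$ are good. By Chebyshev's inequality and Borel–Cantelli, the number of alarms in $[2^m,2^{m+1})$ is almost surely $O(2^m/m^3)$.

Fix a good $m$ so large that $k^i_t\le m$ for all $i$ and all $t\le2^{m+1}$. We claim that everybody is unsettled at the closing date of each segment, and prove this by induction on the segments.

Choose a player $j$ who has no alarm in the current segment or in the preceding one, if there is one. Her tests begun before date $2^m$ were dropped by that date. Any other earlier test of hers was dropped by the closing date of the segment after the one in which it began, by the induction hypothesis and $m^2\ge2m$. So she follows her default rule in all periods governed by the current segment.

Her last action in these periods differs from each of her previous $m$ actions. The last profile therefore differs from each of the previous $m$ profiles. Since $G$ has no ties, every player's last payoff differs from each of her previous $m$ payoffs. Nobody is settled, which proves the claim.

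It follows that every test begun in $[2^m,2^{m+1})$ lasts at most $2m^2$ periods. Tests thus occupy $O(2^m/m)$ of the corresponding $2^m$ periods, and so do the replaced profiles. Almost surely, play agrees with $(b_t)$ outside a set of periods of density zero. Hence $x_t\to y$. $\square$
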